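# Hybrids That Harm No One: Dominating Random Serial Dictatorship under Partial Strategyproofness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid mechanisms give up some strategyproofness in return for efficiency. However, the hybrids of Random Serial Dictatorship (RSD) proposed so far do not ordinally dominate RSD at every preference profile. We ask whether a partially strategyproof hybrid can do so, and how much it can gain. We consider $n$ agents and $n$ objects of unit capacity. For all $n\ge4$ and $r<1$, we give an $r$-partially strategyproof hybrid that dominates RSD everywhere, and strictly somewhere. Our main result is a $(1-1/\lceil\ln n\rceil)$-partially strategyproof mechanism that dominates RSD everywhere and, under uniformly random preferences, lowers the expected average rank from $\ln n+O(1)$ to $O(\log\log n)$. This result is asymptotic, and we do not claim ex-post efficiency. Finally, for $n\ge4$, no ordinally efficient mechanism that dominates RSD everywhere has a non-trivial hybrid with RSD that is $r$-partially strategyproof for any $r>0$.

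## 1 Introduction

Random Serial Dictatorship is the standard strategyproof way to assign indivisible objects without money. It is not ordinally efficient: at many preference profiles, agents would gladly exchange probability shares (Bogomolnaia and Moulin, 2001). To recover some of this loss, Mennle and Seuken (2013) proposed *hybrids*
$$h^\beta=(1-\beta)\,\mathrm{RSD}+\beta\psi ,$$
and they measured incentives by the *degree of strategyproofness* $\rho\in[0,1]$.

Their theory has two parts. One gives conditions on $\psi$ under which $\rho(h^\beta)$ tends to 1 as $\beta$ tends to 0. The other shows that a non-trivial hybrid dominates RSD at exactly those profiles where $\psi$ does. Yet neither of their instantiations, Probabilistic Serial and the adaptive Boston mechanism, dominates RSD at all profiles. A designer who adopts these hybrids weakens incentives and may still hurt some agents.

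This raises a question: *can both parts hold at every profile, and if so, can the gain be substantial?* We answer it for $n$ agents and $n$ objects of unit capacity.

### 1.1 Pareto-Improving Hybrids

Our first result is a simple $\psi$ whose hybrids dominate RSD at every profile and satisfy $\rho(h^\beta)\ge1-\beta$ in markets of every size. For $n\ge4$ and $\beta>0$, the dominance is strict at some profile.

### 1.2 Large Gains at a Vanishing Cost

Under independent, uniformly random preferences, the expected average rank of RSD is $\ln n+O(1)$. Our main result reduces it to at most $23\ln\ln n+O(1)$, with a degree of strategyproofness of at least $1-1/\ln n$. Only the rank bound uses randomness of the preferences. The dominance and incentive guarantees hold at all profiles.

Thus, a vanishing relaxation of strategyproofness removes all but a vanishing fraction of the average rank, and no agent ever loses.

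### 1.3 A Limit on the Second Component

Ideally, $\psi$ would also be ordinally efficient. We show that for $n\ge4$ this is impossible: if such a $\psi$ dominates RSD everywhere, then no hybrid with $\beta>0$ has a positive degree of strategyproofness.

**Organization of this paper:** Sections 2 and 3 cover related work and the model. Section 4 proves existence, Section 5 presents the main result, and Section 6 proves the impossibility. Section 7 concludes. The proof of the main result is in the Appendix.

## 2 Related Work

Hybrids and partial strategyproofness are due to Mennle and Seuken (2013, 2014). We borrow their idea that the loss from misreporting under RSD can outweigh the gain under the second component. Their sufficient condition, hybrid-admissibility, yields a mixing factor that depends on the setting. We do not use this condition, and we bound $\rho$ directly instead.

Whether a *fully* strategyproof mechanism can dominate RSD depends on the market. Erdil (2014) gave such a mechanism when agents have outside options. Ben Zaquen and Holzman (2026) and Csáji and Pejó (2026) gave others for unequal numbers of agents and objects.

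For equal numbers, Basteck and Ehlers (2025) showed that no strategyproof, boundedly invariant mechanism strictly dominates RSD. Among strategyproof, ex-post efficient mechanisms that treat equals equally, RSD is unique for $n=4$ (see Ben Zaquen and Holzman, 2026) and undominated for $n=5$ (Csáji and Pejó, 2026). We do not address full strategyproofness.

The closest construction is that of Csáji and Pejó. With a surplus of agents, they compare the objects left over by two orderings, for example an ordering and its reversal, and they let two agents trade these leftovers. This lowers the expected average rank by at most a constant. Section 4 uses the same kind of trade. Our main result needs long trading cycles.

Knuth (1996) computed the average rank of serial dictatorship under uniformly random preferences. Nikzad (2022) studied rank-optimal assignments, whose expected average rank is bounded. Kesten, Kurino and Nesterov (2017) designed lotteries that improve on RSD without preserving strategyproofness. We know of no earlier mechanism that combines dominance over RSD, a degree of strategyproofness near 1, and average rank $o(\log n)$.

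Our construction also uses two classical devices: trading cycles (Shapley and Scarf, 1974), and tests run on a random sample of other agents (Goldberg, Hartline and Wright, 2001).

## 3 Formal Model

There are $n\ge 2$ agents and a set $M$ of $n$ objects, each of unit capacity. Agent $i$ reports a strict order $P_i$, and $\mathrm{top}_i(S)$ is its best object in $S\subseteq M$. A *mechanism* $\varphi$ maps each profile $P$ to a doubly stochastic matrix with rows $\varphi_i(P)$. We write $e_a$ for the unit vector of object $a$.

One assignment *ordinally dominates* another if, for all $k$, it gives each agent at least as much probability for its $k$ best objects. An assignment is *ordinally efficient* if no other assignment dominates it.

**Definition 1 (Pareto-Improving).** A mechanism $\psi$ is *Pareto-improving* if $\psi(P)$ ordinally dominates $\mathrm{RSD}(P)$ at every profile $P$. It is *strictly* Pareto-improving if also $\psi\ne\mathrm{RSD}$.

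By linearity, each hybrid $h^\beta$ with $\beta>0$ inherits either property from $\psi$.

**Definition 2 (Partially Strategyproof; Mennle and Seuken, 2014).** Normalize utility functions so that $\min u=0$. A mechanism is *$r$-partially strategyproof* if truthful reporting is a dominant strategy for every agent whose utility satisfies $u(b)\le r\,u(a)$ whenever it prefers $a$ to $b$. The largest such $r\in[0,1]$ is the *degree of strategyproofness* $\rho$.

A mechanism is *upper invariant* if swapping two adjacent objects in an agent's report never changes that agent's probabilities for the objects ranked above both.

**Fact 1** (Mennle and Seuken, 2014, Theorem 2). *A mechanism that is $r$-partially strategyproof for some $r>0$ is upper invariant.*

A sequence of distinct agents *leaves* the objects that remain after each of them in turn picks its best available object. Let the *menu* $O_i^s$ be the set left by a uniformly random sequence of $n-s$ agents other than $i$. It has size $s$, it does not depend on $P_i$, and
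$$\mathrm{RSD}_i(P)=\frac1n\sum_{s=1}^n\mathbb E\big[e_{\mathrm{top}_i(O_i^s)}\big].\tag{1}$$

**Fact 2.** *If one agent is deleted from a sequence, then at every later turn, and at the end, the available objects are the original ones plus one extra object.*

Indeed, the extra object is initially the deleted agent's pick. If a later agent prefers it to its original pick, that pick becomes the new extra object. Otherwise nothing changes.

Let $R(\varphi)$ be the expected rank of the assigned object, averaged over agents, when preferences are independent and uniformly random. Suppose $S$ has size $s$ and is independent of $P_i$. Then the rank of $\mathrm{top}_i(S)$ is the minimum of a uniformly random $s$-subset of $\{1,\dots,n\}$, so it has
$$\text{mean }\frac{n+1}{s+1}\quad\text{and second moment at most }2\Big(\frac{n+1}{s+1}\Big)^2.\tag{2}$$
By (1) and (2), $R(\mathrm{RSD})=\frac1n\sum_s\frac{n+1}{s+1}=\ln n+O(1)$.

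## 4 Existence of Pareto-Improving Hybrids

### 4.1 The Cost of Misreporting under RSD

Fix $P_{-i}$, a utility $u$ as in Definition 2, and a misreport with choice function $\mathrm{top}_i'$. Define
$$\Delta(S)=u(\mathrm{top}_i(S))-u(\mathrm{top}'_i(S))\ge0,\qquad \Delta_s=\mathbb E[\Delta(O_i^s)].$$
By (1), the misreport costs $\frac1n\sum_s\Delta_s$ under RSD. Moreover,
$$\mathrm{top}_i'(S)\ne\mathrm{top}_i(S)\ \Rightarrow\ \Delta(S)\ge(1-r)\,u(\mathrm{top}_i(S)).\tag{3}$$

### 4.2 The Two-Run Exchange

Draw a uniformly random ordering of the agents. Run serial dictatorship once in this ordering and once in its reversal. The last agents of the two runs exchange their leftover objects if both prefer to do so. Averaging the two runs gives a doubly stochastic matrix, since the exchange preserves row and column sums. The *two-run exchange* is the expectation of this matrix.

**Theorem 1.** *For $n\ge4$, the two-run exchange is strictly Pareto-improving, and its hybrids satisfy $\rho(h^\beta)\ge1-\beta$ for all $\beta\in(0,1)$.*

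*Proof.* Let $\tau_i=e_y-e_v$ if $i$ exchanges $v$ for $y$, and let $\tau_i=0$ otherwise. Then $h_i^\beta=\mathrm{RSD}_i+\frac\beta2\mathbb E[\tau_i]$. Every exchange is an upgrade, which gives dominance.

For strictness, consider
$$\begin{aligned}P_1&:a\succ c\succ d\succ b,& P_2&:b\succ d\succ c\succ a,\\ P_3&:a\succ d\succ c\succ b,& P_4&:b\succ c\succ d\succ a.\end{aligned}$$
The ordering $(2,4,3,1)$ leaves $d$ to agent 1, and its reversal leaves $c$ to agent 2, so they exchange. For $n>4$, give each further agent its own new object as first choice. Let agents 1–4 rank these objects last, and place the further agents in the middle of the ordering.

For incentives, let $r=1-\beta$. Agent $i$ can exchange only if it is at one end of the ordering, which has probability $2/n$. Its own leftover does not depend on its report. Its partner's leftover and consent depend on that report only through the first choice.

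A misreport that keeps the first choice can therefore change $\tau_i$ only by accepting a bad exchange or refusing a good one. Now suppose the misreport changes the true first choice $a$. It gains at most $\frac\beta2\cdot\frac2n\,u(a)$ from exchanges. By (3), it costs at least $\frac1n\Delta_n\ge\frac\beta n u(a)$ under RSD. ∎

## 5 Large Gains at a Vanishing Cost

### 5.1 Main Result

**Theorem 2.** *There is an absolute constant $C$ such that, for every $n$ and every integer $L\ge\ln n$, there is an anonymous and neutral mechanism $\psi$ with the following properties:*

1. *$\psi$ is Pareto-improving;*
2. *$\rho(h^\beta)\ge1-\beta/L$ for all $\beta\in[0,1]$;*
3. *$R(\psi)\le23\ln L+C$.*

Taking $L=\lceil\ln n\rceil$ gives the following consequence for a designer with a fixed incentive requirement.

**Corollary 1.** *Fix $r<1$. For all sufficiently large $n$, there is a strictly Pareto-improving $\psi$ with $R(\psi)=O(\log\log n)$ whose hybrids are $r$-partially strategyproof for every mixing factor, including $\beta=1$.*

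If $n$ is below an absolute constant, or if $L^{23}>n$, then $\psi=\mathrm{RSD}$ satisfies Theorem 2. From now on, we assume that $n$ is large and $L^{23}\le n$.

### 5.2 The Token Mechanism

Most of $R(\mathrm{RSD})$ comes from small menus, so we want to replace picks from small menus by better objects. The obstacle is upper invariance. When an agent receives a better object $y$, this may not depend on how it ranks the objects below $y$. But those rankings determine what it gives up. The mechanism must therefore find a taker for whatever each agent hands over, and it must always close the resulting cycle.

**Parameters and roles.** Let
$$K=\lfloor n/L^{23}\rfloor,\quad B=KL^7,\quad D=KL^{12},\quad T=KL^{13},\quad G=KL^{19},\quad\lambda=L^{-13}.$$
Independently and uniformly, draw an ordering $\sigma$ of the agents and sizes $x\in\{B,\dots,2B-1\}$ and $w\in\{D,\dots,2D-1\}$.

The first $T$ agents of $\sigma$ are *upgraders*, the next $G$ are *carriers*, and the next $G$ are *closers*. These at most $3G$ agents are the *traders*. The next $LG$ agents form $L$ *panels* of size $G$. All of them precede the last $w$ agents.

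Let $W$ and $X\subseteq W$ be the sets left by the first $n-w$ and the first $n-x$ agents of $\sigma$. Let $W_i$ and $X_i\subseteq W_i$ be the sets left when trader $i$ is deleted from these two sequences. By Fact 2, each has one extra object. We write $X_i=X\cup\{z_i\}$.

Trader $i$ is *qualified* if it picks its first choice in $\sigma$, that object is not in $W_i$, and $X_i\subseteq W$.

**Endowments and targets.** Each trader has an *endowment* $S_i\subseteq M$ and a *target* $y_i$. All new draws are independent.

- For an upgrader, draw $k_i$ uniformly from $\{2,\dots,K+1\}$. Let a uniformly random sequence of $w+1-k_i$ of the last $w$ agents pick from $W_i$. The $k_i$ remaining objects form $S_i$. The target is $y_i=\mathrm{top}_i(X_i)$.
- For a carrier, $S_i=X_i$ and $y_i=\mathrm{top}_i(W_i)$.
- For a closer, $S_i$ is the singleton left by $\sigma$ with $i$ deleted. The target $y_i$ is drawn uniformly from $W$.

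A trader is *willing* if it is qualified, $S_i\subseteq W$, and it ranks $y_i$ strictly above every object in $S_i$.

Each object in $W$ has a *queue*, ordered by $\sigma$. At $y\in X$, it consists of the willing upgraders with target $y$. At $y\in W\setminus X$, it consists of the willing carriers with target $y$.

**The walk.** If no closer is qualified, nobody trades. Otherwise, let $a_0\in W$ be the most frequent endowment among qualified closers, with ties broken at random. Place a token on $a_0$.

While the queue at the token's position is non-empty, remove its first member $i$ and move the token to $\mathrm{top}_i(S_i)$. We say that $i$ is *served* and *pays* this object. Let $y^*$ be the final position of the token.

**The trade.** There are two tests.

- *Panel test:* when each panel picks separately from all of $M$, every pair of objects is left by at least one panel.
- *Closing test:* for every $y\in W\setminus\{a_0\}$, some willing closer has endowment $\{a_0\}$ and target $y$.

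If either test fails, nobody trades. Otherwise all served agents trade. If $y^*\ne a_0$, so does the first willing closer with endowment $\{a_0\}$ and target $y^*$.

Let $\tau_i=e_{y_i}-e_{\mathrm{top}_i(S_i)}$ if $i$ trades, and let $\tau_i=0$ otherwise. The *token mechanism* is
$$\psi_i(P)=\mathrm{RSD}_i(P)+\lambda\,\mathbb E[\tau_i].\tag{4}$$

*Proof outline for Theorem 2 (formal proof in the Appendix).* Every endowment is distributed like one of the agent's RSD menus, and $\lambda$ is small enough that no menu is overdrawn. A false target is deterred by the RSD menus from which targets are chosen. A false first choice is deterred by early RSD menus, and the panel test ensures that this deterrent is strong enough.

Under random preferences, carriers return the token to an almost uniform point of $X$. The upgraders' queues therefore empty evenly, and nearly all upgraders trade. This removes nearly the entire rank contribution of the menus of sizes $2,\dots,K+1$. ∎

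## 6 An Impossibility Result

**Theorem 3.** *For $n\ge4$, no Pareto-improving mechanism is both ordinally efficient and upper invariant. Hence, if $\psi$ is Pareto-improving and ordinally efficient, then no hybrid with $\beta>0$ is $r$-partially strategyproof for any $r>0$.*

*Proof.* Suppose $\psi$ has all three properties. We use a variant of Bogomolnaia and Moulin's example:
$$P_1,P_2:a\succ b\succ c\succ d,\qquad P_3,P_4:b\succ a\succ c\succ d.$$
Add further agents as in Theorem 1. Under RSD, they always take their own first choices.

By ordinal efficiency, either agents 1 and 2 get no share of $b$, or agents 3 and 4 get no share of $a$. By symmetry, assume the former. RSD gives agent 1 probability $1/2$ for $\{a,b\}$, so $\psi_{1,a}(P)\ge1/2$.

Now let agent 1 report $a\succ c\succ d\succ b$. By upper invariance, $\psi$ still gives it at least $1/2$ of $a$. Under RSD, it never gets $b$. It gets $a$ exactly if it is first among the four agents, or second after agent 3 or 4. This has probability $\frac14+\frac16=\frac5{12}$.

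Agents 2–4 thus receive a total of $19/12$ of their two best objects $a$ and $b$ under RSD. By dominance, they receive at least as much under $\psi$. This leaves at most $5/12$ for agent 1, a contradiction.

Finally, RSD is upper invariant. So if a hybrid with $\beta>0$ is upper invariant, then $\psi$ is too. The second statement now follows from Fact 1. ∎

## 7 Conclusion

With $n\ge4$ agents and as many unit-capacity objects, relaxing strategyproofness to any degree $r<1$ permits a Pareto improvement over RSD. In large markets with uniformly random preferences, a vanishing relaxation lowers the expected average rank to $O(\log\log n)$. Ordinal efficiency, however, cannot be reached in this way.

The token mechanism is a possibility result, and its constants make it relevant only for extremely large $n$. It moves little probability, and its gains come from removing rare but very bad outcomes. We have not shown that it is ex-post efficient or that it can be sampled in polynomial time. We also do not know whether the order $\log\log n$ is optimal.

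# APPENDIX

## A Omitted Proofs

The token mechanism does not use the names of agents or objects, so it is anonymous and neutral. We generate all its random choices from a seed that is independent of the reports.

### A.1 Proof of Theorem 2, Statement 1

Fix a profile and an agent $i$. Let $\mathbf 1_{\rm up}$, $\mathbf 1_{\rm car}$ and $\mathbf 1_{\rm clo}$ indicate that $i$ is an upgrader, a carrier, and a closer *who trades*, respectively.

**Lemma 1.** *Let $f\ge0$ be a function on sets of objects, and let $f_s=\mathbb E[f(O_i^s)]$. Then*
$$\begin{aligned}
\lambda\,\mathbb E[\mathbf 1_{\rm up}f(S_i)]&=\frac1n\sum_{s=2}^{K+1}f_s,&
\lambda\,\mathbb E[\mathbf 1_{\rm up}f(X_i)]&=\frac1{nL^7}\sum_{s=B+1}^{2B}f_s,\\
\lambda\,\mathbb E[\mathbf 1_{\rm car}f(X_i)]&=\frac1{nL}\sum_{s=B+1}^{2B}f_s,&
\lambda\,\mathbb E[\mathbf 1_{\rm car}f(W_i)]&=\frac1{nL^6}\sum_{s=D+1}^{2D}f_s,\\
\lambda\,\mathbb E[\mathbf 1_{\rm clo}f(S_i)]&\le\frac{f_1}{nL^6}.
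\end{aligned}$$

*Proof.* Condition on the position of $i$ and on the drawn sizes. Each of $S_i$, $X_i$ and $W_i$ is then left by a uniformly random sequence of other agents. So it is distributed like the menu of the same size. The four coefficients are $\frac{\lambda T}{nK}$, $\frac{\lambda T}{nB}$, $\frac{\lambda G}{nB}$ and $\frac{\lambda G}{nD}$.

A closer trades only if $y_i=y^*$. Neither $y^*$ nor $S_i$ depends on the closers' targets. Given all other draws, this event therefore has probability at most $1/D$. This gives the last coefficient $\frac{\lambda G}{nD}$. ∎

Each $\tau_i$ has coordinate sum 0. When trade occurs, the vectors of the served agents telescope to $e_{a_0}-e_{y^*}$, which the closer cancels. Thus $\sum_i\tau_i=0$ for every seed, and all row and column sums of $\psi(P)$ equal 1.

Apply Lemma 1 to $f(S)=\mathbf 1[\mathrm{top}_i(S)=a]$. The ranges $\{1\}$, $[2,K+1]$, $[B+1,2B]$ and $[D+1,2D]$ are disjoint. Hence (4) subtracts at most $\frac1n\sum_sf_s=\mathrm{RSD}_{i,a}(P)$ from entry $(i,a)$, and $\psi(P)$ is doubly stochastic.

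Each non-zero $\tau_i$ moves probability to an object that $i$ prefers. So $\psi(P)$ dominates $\mathrm{RSD}(P)$. ∎

### A.2 Proof of Theorem 2, Statement 2

**Lemma 2.** *Fix the seed, a trader $i$, the reports $P_{-i}$, and the reported first choice of $i$. Then*
$$\tau_i=\theta(y_i)\big(e_{\mathrm{top}_i(S_i\cup\{y_i\})}-e_{\mathrm{top}_i(S_i)}\big),$$
*where the function $\theta:M\to\{0,1\}$ does not depend on the rest of $i$'s report.*

*Proof.* If $i$'s first choice is unavailable at its turn in $\sigma$, take $\theta=0$.

Otherwise, by Fact 2, $i$ also picks its first choice when any other trader is deleted. It is not in a panel or among the last $w$ agents. So the rest of its report does not affect $W$, $X$, any of the sets $W_j,X_j,S_j$, or who is qualified. It also does not affect $a_0$, the panel test, the closers' targets, or any other trader's target, willingness or payment.

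Let $\theta(y)$ indicate that $i$ would trade if its target were $y$ and it were treated as ranking $y$ above all of $S_i$. Whether $i$ is served is decided before its own payment is used. The two tests do not depend on the walk, and a closer does not influence the walk. So $\theta$ is well defined and does not depend on the rest of $i$'s report.

If $i$ does not rank $y_i$ strictly above all of $S_i$, both sides of the formula vanish. ∎

Let $\beta>0$ and $r=1-\beta/L$, and use the notation of Section 4.1. Primes refer to the misreport. Since $h_i^\beta=\mathrm{RSD}_i+\beta\lambda\mathbb E[\tau_i]$, we must show
$$\beta\lambda\,\mathbb E\langle u,\tau_i'-\tau_i\rangle\le\frac1n\sum_s\Delta_s.\tag{5}$$
Note that $\langle u,\tau_i\rangle\ge0$ for every seed.

*Case 1: the misreport keeps the first choice.* Fix a seed in which $i$ is a qualified trader. For all other seeds, $\tau_i=\tau_i'=0$.

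If $y_i'=y_i$, then Lemma 2 gives
$$\langle u,\tau_i'-\tau_i\rangle=\theta(y_i)\big(\Delta(S_i)-\Delta(S_i\cup\{y_i\})\big)\le\Delta(S_i).$$
For a closer this always applies, and $\Delta(S_i)=0$ because $S_i$ is a singleton.

If $y_i'\ne y_i$, let $Y=X_i$ for an upgrader and $Y=W_i$ for a carrier. By (3),
$$\langle u,\tau_i'-\tau_i\rangle\le u(y_i')\le u(y_i)\le\frac L\beta\,\Delta(Y).$$

By Lemma 1, the left side of (5) is therefore at most
$$\frac1n\Big[\beta\sum_{s=2}^{K+1}\Delta_s+\Big(\frac\beta L+\frac1{L^6}\Big)\sum_{s=B+1}^{2B}\Delta_s+\frac1{L^5}\sum_{s=D+1}^{2D}\Delta_s\Big].$$
The ranges are disjoint and all coefficients are at most 1, so (5) holds.

*Case 2: the misreport changes the first choice from $a$ to $b$.* Let $p=\Pr[\{a,b\}\subseteq O_i^{n-G}]$.

Given that $i$ is a trader, each panel is a uniformly random sequence of $G$ other agents. The panel test requires some panel to leave both $a$ and $b$, so it passes with probability at most $Lp$. Thus the left side of (5) is at most
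$$\beta\lambda\cdot\frac{3G}n\cdot Lp\cdot u(a)\le\frac Gn\cdot p\cdot\frac\beta L\,u(a).$$
For every $s\ge n-G$, the menu $O_i^s$ contains both $a$ and $b$ with probability at least $p$. By (3), $\Delta_s\ge p\frac\beta Lu(a)$ for these $s$. Summing gives (5). ∎

### A.3 Small Menus Are Spread Out

**Lemma 3.** *Let $w$ agents have independent, uniformly random preferences over $w+1$ objects. Fix an object $v$ and $1\le k\le w$. Let $q$ be the probability, given the preferences, that a uniformly random sequence of $w+1-k$ agents leaves $v$. Then, for every integer $t\ge1$,*
$$\mathbb E[q^t]\le(e^2t^2k/w)^t.$$

*Proof.* Generate the preferences from independent uniform scores in $[0,1]$, where higher is better. Take $t$ independent random orderings. In each, run serial dictatorship on the objects other than $v$. Let $s_{\ell j}$ be the number of objects available to agent $j$ in run $\ell$, and let $U_{\ell j}$ be the score of its pick.

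Given the orderings, the variables $U_{\ell j}$ of a single run are independent. Each is distributed as the maximum of $s_{\ell j}$ uniform scores, so $\mathbb E[U_{\ell j}^t]=s_{\ell j}/(s_{\ell j}+t)$.

When $v$ is put back, the first $w+1-k$ agents of ordering $\ell$ leave it exactly if every $j$ with $s_{\ell j}\ge k$ scores $v$ below $U_{\ell j}$. Let $J_\ell$ be the set of agents with $s_{\ell j}\ge k$ and $s_{\ell j}<s_{\ell' j}$ for all $\ell'\ne\ell$. These sets are disjoint. Put
$$Z_\ell=\prod_{j\in J_\ell}\frac{s_{\ell j}}{s_{\ell j}+t}.$$
We integrate out the scores of $v$, apply Hölder's inequality given the orderings, and then use the AM–GM inequality and symmetry:
$$\mathbb E[q^t]\le\mathbb E\prod_\ell\prod_{j\in J_\ell}U_{\ell j}\le\mathbb E\prod_\ell Z_\ell^{1/t}\le\mathbb E[Z_1].$$

Condition on the first ordering. For $\ell\ge2$, let $I_{\ell s}$ indicate that the agent $j$ with $s_{1j}=s$ has $s_{\ell j}\le s$. Let $I_s$ indicate that this holds for some $\ell\ge2$. Then
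$$Z_1=\prod_{s=k}^w\frac s{s+t}\cdot\prod_{s=k}^w\Big(1+\frac{tI_s}s\Big).$$
The first product equals $\prod_{h=0}^{t-1}\frac{k+h}{w+1+h}\le(kt/w)^t$. In the second, the factors with $s>w/t$ contribute at most $\exp(t(1+\ln t))=(et)^t$.

For $s\le w/t$, use $1+tI_s/s\le\prod_{\ell\ge2}(1+tI_{\ell s}/s)$. For fixed $\ell$ and $s_1<\dots<s_d$,
$$\Pr[I_{\ell s_1}=\dots=I_{\ell s_d}=1]=\prod_{h=1}^d\frac{s_h-h+1}{w-h+1}\le\prod_{h=1}^d\frac{s_h}w.$$
Expanding the product gives
$$\mathbb E\prod_{s\le w/t}\Big(1+\frac{tI_{\ell s}}s\Big)\le\Big(1+\frac tw\Big)^{w/t}\le e.$$
The orderings are independent, so these factors contribute at most $e^t$ in expectation. Multiplying the three bounds proves the lemma. ∎

### A.4 Proof of Theorem 2, Statement 3

Preferences are now independent and uniformly random. Each Chernoff bound below fails with probability $e^{-\Omega(L^2)}$. Since $L\ge\ln n$, this remains $O(L^{-2})$ after a union bound over all objects.

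**Lemma 4.** *With probability $1-O(L^{-2})$, at least $T^*=(1-10L^{-2})T$ upgraders trade.*

*Proof.* **Step 1: five likely events.** Each of the following fails with probability $O(L^{-2})$.

*(E1) The panel test passes.*

The panels remove independent, uniformly random $G$-subsets. So the failure probability is at most $n^2(2G/n)^L\le n^2(2L^{-4})^L$.

*(E2) In each of the three roles, at most a fraction $L^{-2}$ of the traders is unqualified.*

A trader misses its first choice with probability at most $3G/n$. Its first choice lies in $W_i$ with probability at most $2D/n$, since $W_i$ is independent of $P_i$. Given $W$ and $W_i$, the set $X_i$ is a uniformly random $(x+1)$-subset of $W_i$. So $X_i\not\subseteq W$ has probability at most $2B/D$. These bounds sum to $O(L^{-4})$, and Markov's inequality applies.

*(E3) No object equals $z_i$ for more than $G/3$ carriers.*

Take carriers $i$ before $j$, and follow their two extra objects from Fact 2. They coincide after $j$'s turn only if $j$ prefers $i$'s extra object to all originally available objects. This has probability at most $1/(n-3G)$.

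At a later turn with $s$ originally available objects, two distinct extra objects merge only if the picking agent prefers both to all $s$ objects. This has probability $\frac2{(s+1)(s+2)}$. Summing over $s>x$ gives $\Pr[z_i=z_j]=O(1/B)$. If (E3) fails, a constant fraction of all pairs coincide, so Markov's inequality applies.

*(E4) At least $G/(3L^2)$ qualified closers have endowment $\{a_0\}$.*

Let $V$ be the set left by the first $n-L^2$ agents of $\sigma$. Given the preferences of these agents, a closer's endowment is uniform on $V$ plus one extra object. By Markov's inequality, with probability $1-O(L^{-2})$, at least half of the closers have their endowment in $V$. Combine this with (E2) and the pigeonhole principle.

*(E5) For all upgraders $i$, all $k$, and all $v\in W_i$, we have $\Pr[v\in S_i\mid k_i=k]\le kL^3/w$, where the probability is only over $i$'s random sequence.*

The last $w$ agents have independent, uniformly random rankings of $W_i$. By Lemma 3 with $t=L$ and Markov's inequality, each triple $(i,k,v)$ fails with probability at most $(e^2/L)^L\le n^{-4}$. There are at most $n^3$ triples.

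**Step 2: conditioning.** Reveal $\sigma$, $x$, $w$, the tie-breaking, and the preferences of all non-traders. Then reveal the traders' first choices in the order $\sigma$. Reveal the rest of a trader's preferences only if its first choice is unavailable.

As in Lemma 2, this determines $W$, $X$, all $W_i$ and $X_i$, who is qualified, $a_0$, and the events (E1)–(E5). Condition on an outcome in which all five hold. The qualified traders' rankings of their sets $W_i$ are still independent and uniform, because $W_i$ does not contain $i$'s first choice.

Fix $y\in W\setminus\{a_0\}$. Each closer counted in (E4) independently has target $y$ and is willing with probability $1/(2w)$. Hence the closing test fails with probability at most $n e^{-L^5/12}$.

**Step 3: the queues are long.** Fix a qualified upgrader $i$ and $y\in X$. By (E5), $S_i$ contains $y$ or the object in $W_i\setminus W$ with probability at most $4L^{-9}$. If it contains neither, then $i$ joins the queue at $y$ exactly if $y=\mathrm{top}_i(X_i\cup S_i)$. Therefore, for every $k$,
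$$\Pr[i\text{ joins the queue at }y\mid k_i=k]\ge\frac{1-4L^{-9}}{x+K+2}\ge\frac{1-L^{-2}}x.\tag{6}$$
Traders join queues independently, and $T/x\ge L^6/2$. By (E2) and a Chernoff bound, every queue in $X$ has length at least $(1-3L^{-2})T/x$.

A qualified carrier joins the queue at $y\in W\setminus X$ with probability $1/(w+1)$, unless $z_i=y$. By (E2) and (E3), the expected length of this queue is at least $G/(4D)=L^7/4$. By a Chernoff bound, all these queues have length at least $L^7/8$.

**Step 4: the payments.** Condition further on queues that satisfy these bounds. The payments of the queued traders remain independent. A carrier's payment is uniform on $X\cup\{z_i\}$.

Given $S_i$, an upgrader joins the queue at $y$ and pays $v$ with probability at most $\mathbf 1[v\in S_i]/(xk_i)$. By (E5) and (6), a queued upgrader thus pays any given object with probability at most
$$2L^3/w\le4L^{-2}/x.\tag{7}$$

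**Step 5: the walk ends in $X$.** Call a carrier's payment *stray* if it is $z_i$. The expected number of queued carriers with stray payments is at most $G/B=L^{12}$. By a Chernoff bound, there are fewer than $T$.

After a carrier's non-stray payment, the next agent served, if any, is an upgrader. So the walk has at most $T$ upgrader steps, at most $T+1$ non-stray carrier steps, and at most $3T$ steps in total.

Given the past, each step moves the token to a fixed object $v$ with probability at most $1/B$. Counting the start, the number of arrivals at $v$ within $3T$ steps is stochastically dominated by $1+\mathrm{Bin}(3T,1/B)$. By a Chernoff bound, it is at most $7L^6<L^7/8$. So the token never meets an empty queue in $W\setminus X$.

**Step 6: the walk is long.** Fix $v\in X$, and condition on the walk up to some arrival in $X$. The next arrival in $X$, if any, comes either from an upgrader's payment or from the first subsequent non-stray payment of a carrier. The latter is uniform on $X$. By (7), the next arrival is at $v$ with probability at most $(1+4L^{-2})/x$.

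Among the first $T^*$ arrivals in $X$, the number at $v$ is thus stochastically dominated by
$$1+\mathrm{Bin}\big(T^*,(1+4L^{-2})/x\big).$$
The binomial has mean at most $(1-6L^{-2})T/x$. By a Chernoff bound, the number of these arrivals is at most $(1-3L^{-2})T/x$ for every $v\in X$.

By Step 3, none of the first $T^*$ arrivals in $X$ meets an empty queue. Since the walk ends in $X$, at least $T^*$ upgraders are served. Both tests pass, so they all trade. ∎

**Lemma 5.** *For every agent $i$ and every $k\in\{2,\dots,K+1\}$,*
$$\Pr[i\text{ does not trade}\mid i\text{ is an upgrader},\ k_i=k]=O(L^{-2}).$$

*Proof.* Condition on $i$ being an upgrader. Let $A$ be the event that both tests pass, $i$ is qualified, $y_i\in X$, and $i$ would be served if it were placed in the queue at $y_i$.

If $i$ trades, then $A$ holds. By Lemma 4 and symmetry among agents, $\Pr[A]=1-O(L^{-2})$. The event $A$ does not depend on $k_i$ or on $i$'s random sequence, so the same bound holds given $k_i=k$.

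If $A$ holds and $i$ joins a queue, then $i$ trades. Inequality (6) requires only (E5) and that $i$ is qualified, and both events are independent of $k_i$. Summing (6) over $y\in X$ shows that, given $k_i=k$, agent $i$ joins a queue with probability $1-O(L^{-2})$. ∎

We can now bound the rank. By symmetry, for any fixed agent $i$,
$$R(\psi)=R(\mathrm{RSD})+\lambda\,\mathbb E\langle\mathrm{rank}_i,\tau_i\rangle.$$
Trades as a carrier or closer only lower this expression, so we omit them. For an upgrader, let $Q$ be the rank of $\mathrm{top}_i(S_i)$. Then
$$\langle\mathrm{rank}_i,\tau_i\rangle\le\mathrm{rank}_i(y_i)-Q+\mathbf 1[i\text{ does not trade}]\,Q.$$
The sets $X_i$ and $S_i$ are independent of $P_i$. By (2), Lemma 5 and the Cauchy–Schwarz inequality, the expectation of the right side given $k_i=k$ is at most
$$\frac{n+1}B-\frac{n+1}{k+1}+O\Big(\frac1L\Big)\frac{n+1}{k+1}.$$
Each $k\in\{2,\dots,K+1\}$ has weight $\lambda T/(nK)=1/n$. So the middle terms cancel the contributions of the menu sizes $2,\dots,K+1$ to $R(\mathrm{RSD})$. This leaves
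$$R(\psi)\le\frac{n+1}n\Big[\frac12+\sum_{s=K+2}^n\frac1{s+1}+\frac KB+O\Big(\frac{\ln n}L\Big)\Big]\le\ln\frac nK+O(1).$$
Since $n/K\le2L^{23}$, we obtain $R(\psi)\le23\ln L+O(1)$. This completes the proof of Theorem 2. ∎
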